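# More Steps, Weaker Guarantees: Sharp Error Exponents for Stochastic Stable Velocity Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Velocity Sampling (StableVS) takes a few large steps wherever the conditional velocity of flow matching has low variance. We determine what low variance alone guarantees, assuming the exact velocity and an exact starting marginal. If the variance is at most $\varepsilon$ per coordinate, one step has squared Wasserstein error at most $\varepsilon$ per coordinate. Further steps weaken this guarantee. On any fixed grid of $N$ steps, with any fixed positive amount of injected noise, the worst-case error is $\Theta(\varepsilon^{(3/4)^{N-1}})$ for small $\varepsilon$ and dimension $d\ge\varepsilon^{-4/3}$. For the deterministic sampler, we place the exponent between $2^{1-N}$ and $(3/4)^{N-1}$. With two steps and $d\ge\varepsilon^{-2}$, its exponent is at most $2/3$, which is strictly worse than the stochastic one. Finally, a small random perturbation of the stochastic sampler's schedule restores the error $O(\varepsilon)$ for every fixed $N$.

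## 1 INTRODUCTION

Flow matching (Lipman et al., 2023) generates data by integrating a velocity field that averages conditional velocities over a posterior distribution. Yang et al. (2026) observed that the variance of these conditional velocities is small over a long time interval in high dimension. If the variance vanished, steps of any size would be exact. Their sampler, StableVS, therefore crosses this *low-variance regime* in a few large DDIM steps (Song et al., 2021).

This leaves open how the error depends on a variance that is small but positive. A single step returns the posterior mean, so its squared error is at most the variance. A second step evaluates the velocity on the sampler's own iterates. The variance is an average over the true marginal and need not describe these iterates.

We show that this loss is real, that it compounds at every step, and that for stochastic steps it has an exact rate. Throughout, the velocity and the starting marginal are exact, the grid is fixed, and $\varepsilon$ is the variance per coordinate.

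- **A lower bound for every grid.** For small $\varepsilon$ and $d\ge\varepsilon^{-4/3}$, we construct data on which $N$-step StableVS has squared Wasserstein error at least $c\,\varepsilon^{(3/4)^{N-1}}$ per coordinate. The variance of this example is low at all times (Theorem 1).
- **A matching upper bound.** With positive injected noise, no distribution with finite second moment does worse, up to a constant (Theorem 2).
- **The role of randomness.** Without injected noise, the upper bound holds with exponent $2^{1-N}$, and the two-step exponent is at most $2/3$ in high dimension (Theorems 2 and 3). With injected noise and a jittered schedule, the error is again linear in $\varepsilon$ (Theorem 4).

## 2 PRELIMINARIES

**Flow Matching and Its Variance.** Let $X\sim q$ have finite second moment on $\mathbb R^d$, and let $Z$ be an independent standard Gaussian. Dividing the interpolant $x_t=(1-t)X+tZ$ by $1-t$ gives $y=X+sZ$, where $s=t/(1-t)$. For a probability measure $\nu$, define

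$$L_\nu^s(y)=\int \exp\Big(\frac{y\cdot x}{s^2}-\frac{\|x\|^2}{2s^2}\Big)\nu(dx),\qquad m_\nu^s=s^2\nabla\log L_\nu^s .$$

Thus $L_\nu^s$ is the likelihood ratio against pure noise, and $m_\nu^s$ is the posterior mean. The posterior covariance is $s^2\nabla m_\nu^s$. Since the conditional velocity is $(x_t-X)/t$, its variance is

$$\mathcal V_{\rm CFM}(t)=\operatorname{mmse}(s)/t^2,\qquad \operatorname{mmse}(s)=\mathbb E\|m_q^s(X+sZ)-X\|^2 .$$

The function $\operatorname{mmse}$ is nondecreasing. We use the I-MMSE identity (Guo et al., 2005):

$$I(X;X+b^{-1/2}Z)=\tfrac12\int_0^b\operatorname{mmse}(\gamma^{-1/2})\,d\gamma. \tag{1}$$

For discrete $q$ with Shannon entropy $H(q)$, it gives $\operatorname{mmse}(s)\le2s^2H(q)$. Since $t^{-2}\le4\max(1,s^{-2})$,

$$\mathcal V_{\rm CFM}(t)\le 8H(q)+4\,\mathbb E\|X\|^2\qquad(0<t<1). \tag{2}$$

**Stable Velocity Sampling.** Fix a grid $1>\xi=t_0>\dots>t_N=0$, with noise levels $s_j=t_j/(1-t_j)$. Fix a noise factor $f\in[0,1]$, called $f_\beta$ by Yang et al., and put $\rho=\sqrt{1-f^2}$. Starting from $y_0=X+s_0Z$, StableVS computes

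$$m_j=m_q^{s_j}(y_j),\qquad z_j=\frac{y_j-m_j}{s_j},\qquad y_{j+1}=m_j+s_{j+1}(\rho z_j+fg_j), \tag{3}$$

with fresh standard Gaussians $g_j$. It returns $\widehat X=m_{N-1}$. The case $f=0$ is the Euler scheme for the probability flow ODE.

**Worst-Case Error.** We study

$$\mathcal E_N(\varepsilon,d)=\sup\Big\{\tfrac1dW_2^2\big(\operatorname{Law}(\widehat X),q\big):\ \mathcal V_{\rm CFM}(t)\le\varepsilon d\ \text{ for all }0<t\le\xi\Big\}.$$

Coupling $m_0$ with $X$ shows that $\mathcal E_1\le\varepsilon$. Positive constants $c,C,\varepsilon_0$ may depend on $N$, the grid and $f$. They never depend on $q$, $d$ or $\varepsilon$.

## 3 WORST-CASE ERROR IN THE LOW-VARIANCE REGIME

### 3.1 LOWER BOUND: A CASCADE OF RARE COMPONENTS

Our first result limits any guarantee for StableVS that rests on variance alone. Its proof is in Appendices A.1 and A.2.

**Theorem 1.** *Fix $N\ge1$, a grid and $f\in[0,1]$. For every $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-4/3}$, there is a distribution $q$ on $\mathbb R^d$ with $\mathcal V_{\rm CFM}(t)\le\varepsilon d$ for all $t\in(0,1)$ and*

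$$W_2^2\big(\operatorname{Law}(\widehat X),q\big)\ge c\,d\,\varepsilon^{(3/4)^{N-1}} .$$

The example is a mixture $q_0,\dots,q_{N-1}$ in which all components except $q_0$ have exponentially small mass. Nevertheless, $q_j$ dominates the sampler's posterior at step $j$, because it explains the previous step's error better than the earlier components do.

The exponent comes from a block of $R^4$ coordinates holding $e^{R^2/2}$ codewords of norm $R$. Adding this block to a component costs $O(1)$ in log-likelihood. With probability of order $1/R$, one codeword pulls the iterate a squared distance of order $R^2$. The next component gains that much log-likelihood by explaining the displacement. A cost of $R^{-4}$ per coordinate thus produces a gain of $R^{-3}$.

### 3.2 UPPER BOUND: THE CASCADE IS EXTREMAL FOR STOCHASTIC STEPS

The upper bound needs low variance only at the starting time. It is proved in Appendix A.3.

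**Theorem 2.** *Fix $N\ge1$, a grid and $f$. Let $q$ have finite second moment and satisfy $\mathcal V_{\rm CFM}(\xi)\le\varepsilon d$, where $0<\varepsilon\le1$.*

*(a) If $f>0$, then $\mathbb E\|\widehat X-X\|^2\le C\,d\,\varepsilon^{(3/4)^{N-1}}$.*

*(b) If $f=0$, then $\mathbb E\|\widehat X-X\|^2\le C\,d\,\varepsilon^{2^{1-N}}$.*

Together, the two theorems give

$$\mathcal E_N(\varepsilon,d)=\Theta\big(\varepsilon^{(3/4)^{N-1}}\big)\qquad(f>0,\ \ \varepsilon\le\varepsilon_0,\ \ d\ge\varepsilon^{-4/3}).$$

With eight steps, the exponent is about $0.13$. The range of dimensions includes variances of order $\sqrt d$, the scale on which Yang et al. plot them. The proofs allow $f$ to vary between steps, so the sharp rate also holds for ancestral DDPM, where $\rho=s_{j+1}/s_j$.

### 3.3 THE ROLE OF RANDOMNESS

The condition $f>0$ in Theorem 2(a) is necessary. A deterministic step can slightly favor one codeword, and the next step can then commit to it. Appendix A.4 makes this precise.

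**Theorem 3.** *Fix a grid with $N=2$ and let $f=0$. For $\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-2}$,*

$$\mathcal E_2(\varepsilon,d)\ge c\,\big(\varepsilon/\log(1/\varepsilon)\big)^{2/3}.$$

The codebooks in Theorem 1 are tuned to the noise levels of the grid, which suggests randomizing those levels. Fix $\delta\in(0,1]$ and draw $b_1,\dots,b_{N-1}$ independently and uniformly from $[1,1+\delta]$. The *jittered sampler* runs (3) with $s_j$ replaced by $s_j/\sqrt{b_j}$ for $1\le j<N$. In the step arriving at that level, it replaces $\rho$ by $\rho/\sqrt{b_j}$ and $f$ by $\sqrt{1-\rho^2/b_j}$. It uses no extra velocity evaluations.

**Theorem 4.** *Under the assumptions of Theorem 2 with $f>0$, the jittered sampler satisfies $\mathbb E\|\widehat X-X\|^2\le C\varepsilon d$. The expectation includes the jitter, and $C$ also depends on $\delta$.*

The proof is in Appendix A.5.

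## 4 RELATED WORKS

**Error Bounds from Denoising Variance.** Reeves & Pfister (2025) and Wainwright (2026) bound the KL error of stochastic samplers by the MMSE curve. On a fixed grid ending at positive noise, our hypothesis makes these bounds $O(\varepsilon d)$. This does not control the output of the next denoiser call, which is the subject of Theorem 2.

**Local Error and Its Propagation.** Brosse & Dalalyan (2026) prove a distribution-free local error bound and treat its later amplification as an a posteriori quantity. Gao & Jiao (2026) find the sharp dimension dependence of the local error from the exact trajectory. Our bounds include all propagation and need no Lipschitz or amplification assumption. Zhou (2026) obtains Wasserstein divergence from inexact scores, whereas our velocity is exact. The preprint *Off-Support Geometry of Few-Step Diffusion and Flow Matching* (2027) shows that intermediate Euler steps can increase the mass between modes. We know of no earlier determination of the multistep error as a function of the variance.

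**Sources of the Techniques.** Critical random codebooks are instances of the random energy model (Derrida, 1981). Biroli et al. (2024), Xun & Price (2026) and Gao & Jiao (2026) use such transitions to study diffusion models. Our upper bound uses convexity of a log-partition function and Gaussian integration by parts, both standard in spin glass theory. Theorem 4 follows the principle that relative entropy controls mismatched estimation error after integration over noise levels (Verdú, 2010).

## 5 CONCLUSION

For stochastic StableVS on a fixed grid in high dimension, each additional step multiplies the worst-case error exponent by exactly $3/4$. Jittering the schedule removes this loss. For the deterministic sampler the exponent also decays geometrically, but we have not determined its exact value.

Our examples depend on the grid, and our constants depend on $N$. The results therefore contradict neither convergence under grid refinement nor the reported performance of StableVS on images. They show that low variance alone cannot give its fixed-grid, multistep version the guarantee that a single step has.

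## A PROOFS

### A.1 CRITICAL CODEBOOKS

Let $R$ be a large integer, $n=R^4$ and $M=\lceil e^{R^2/2}\rceil$. Draw $u_1,\dots,u_M$ independently and uniformly from $\{\pm1/R\}^n$, so that $\|u_i\|=R$. Write $\mathcal U_\alpha=M^{-1}\sum_i\delta_{\alpha u_i}$. For every fixed $y$,

$$\mathbb E\,e^{y\cdot u_l}\le e^{\|y\|^2/(2R^2)}. \tag{4}$$

Let $z\sim\mathcal N(0,I_n)$ be independent of the codebook, and put $w_i=M^{-1}e^{z\cdot u_i-R^2/2}$. The event

$$A_i(\omega,\theta)=\big\{\omega\le w_i\le(1+\theta)\omega,\quad \|z\|^2-(z\cdot u_i)^2/R^2\le n\big\}$$

depends only on $(z,u_i)$.

**Lemma 1.** *Let $1/R\le\omega\le R$ and $0<\theta\le1$. Then $\mathbb P(A_i)\ge c\theta/(MR\omega)$. On $A_i$ we have $z\cdot u_i=R^2+O(\log R)$, $\|z\|^2\le n+2R^2$, and*

$$\mathbb E\big[e^{\alpha z\cdot u_l-\alpha^2R^2/2}\mid z,u_i\big]\le e\qquad(l\ne i,\ 0<\alpha\le1). \tag{5}$$

*Proof.* Given $u_i$, the variable $z\cdot u_i$ is $\mathcal N(0,R^2)$. The first condition confines it to an interval of length $\log(1+\theta)$ starting at $R^2+h$, where $h=\log(M\omega)-R^2/2=O(\log R)$. Its density there is at least $cR^{-1}e^{-R^2/2-h}=c/(MR\omega)$. The second condition asks that an independent $\chi^2_{n-1}$ variable be at most $n$, which has probability at least $1/3$. The bounds on $z$ follow, and (4) gives (5). ∎

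The next lemma supplies the block used in the cascade.

**Lemma 2.** *Fix $r\in(0,1)$ and $f\in[0,1]$, and let $\kappa=\rho r$. For all large $R$, there are probability measures $\nu,\nu'$ on the ball of radius $R$ in $\mathbb R^{n}$, with all coordinates in one five-element set, such that the following hold. The constants depend only on $r$ and $f$.*

*(a) At every point and every noise level, $L_\nu^s\ge e^{-C}$ and $L_{\nu'}^s\ge\frac13\max(1,L_\nu^s)$.*

*(b) For independent standard Gaussians $z,g$, put $m=m_\nu^1(z)$ and $y'=\kappa z+(1-\kappa)m+frg$. With probability at least $c/R$,*

$$\|m\|\ge cR\qquad\text{and}\qquad L_{\nu'}^r(y')\ge e^{cR^2}\max\big(1,L_\nu^r(y')\big).$$

*Proof.* Let $\lambda=(1+r)/2$ and $p=(\lambda-\kappa)/(1-\kappa)\in(0,1)$. For a constant $K>6$ chosen below, set

$$\nu\propto\frac{K(1-p)}p\,\delta_0+\mathcal U_1,\qquad \nu'=\tfrac13(\delta_0+\nu+\mathcal U_\lambda).$$

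Part (a) holds for every codebook.

For (b), define $y''=r(\rho z+fg)+(\lambda-\kappa)u_i$, and condition on $(z,u_i)\in A_i(K,1/K)$. With probability $1-o(1)$ over $g$, we have $|g\cdot u_i|\le R^{3/2}$ and $\|\rho z+fg\|^2\le n+R^3$. In that case

$$y''\cdot u_i=\lambda R^2+o(R^2),\qquad\|y''\|^2\le r^2R^4+O(R^3).$$

The other codewords are independent of $(z,u_i,g)$. By (4) and Markov's inequality, they contribute at most $e^{O(R)}$ to $L^r_{\mathcal U_1}(y'')$ with probability $1-o(1)$. By (5), $\sum_{l\ne i}w_l\le6$ with probability at least $1-e/6$. All these events therefore hold together with conditional probability at least $1/2$. Assume that they do.

Put $a=(\lambda^2/r^2-1)/2>0$ and $a'=(1-\lambda)^2/(2r^2)>0$. Codeword $i$ contributes $e^{aR^2+o(R^2)}$ to $L^r_{\mathcal U_\lambda}(y'')$ and $e^{(a-a')R^2+o(R^2)}$ to $L^r_{\mathcal U_1}(y'')$. Moreover,

$$m=\frac{\sum_lw_lu_l}{K(1-p)/p+\sum_lw_l},\qquad K\le w_i\le K+1,$$

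so $\|m-pu_i\|\le13R/K$. Hence $\|y'-y''\|\le13R/K$, and replacing $y''$ by $y'$ changes each log-likelihood by at most $13R^2/(Kr^2)$. Thus

$$\log\frac{L^r_{\nu'}(y')}{\max(1,L^r_\nu(y'))}\ge\Big(\min(a,a')-\frac{26}{Kr^2}-o(1)\Big)R^2 .$$

A large fixed $K$ gives both conclusions.

Since $K>6$, the events for different $i$ are disjoint. By Lemma 1, their union has probability at least $c/R$. By averaging, some fixed codebook achieves this probability over $(z,g)$. ∎

### A.2 PROOF OF THE LOWER BOUND (THEOREM 1)

Limits are taken as $\varepsilon\to0$, uniformly in $d\ge\varepsilon^{-4/3}$. "With high probability" means with probability $1-o(1)$.

**Construction.** Let $\eta>0$ be a small constant chosen below. Set $B_0=\lfloor\varepsilon d/4\rfloor$, $R_0=1$, and, for $1\le j<N$,

$$B_j=\lfloor\eta B_{j-1}R_{j-1}\rfloor,\qquad R_j=\big\lfloor(d/(NB_j))^{1/4}\big\rfloor .$$

By induction, for $j\ge1$,

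$$B_j\asymp d\,\varepsilon^{(3/4)^{j-1}},\qquad B_jR_j\asymp d\,\varepsilon^{(3/4)^j},\qquad R_j\to\infty. \tag{6}$$

Also $B_j\ge c\varepsilon d\ge cd^{1/4}$ and $B_j/R_j\ge cd\varepsilon^{5/4}\to\infty$.

Group $0$ consists of $B_0$ coordinates. Group $j\ge1$ consists of $B_j$ blocks of $R_j^4$ coordinates. The data vanish on any remaining coordinates. Put

$$\kappa_0=\rho s_1/s_0,\qquad\tau=1-\frac{(1-\kappa_0)^2s_0^2}{1+s_0^2}\in(0,1).$$

On group $0$, define $\mu_0=\mathcal N(0,I)$ and $\mu_0'=\frac12\mu_0+\frac12\mathcal N(0,\tau I)$. For $j\ge1$, apply Lemma 2 with $R=R_j$ and $r=s_{j+1}/s_j$, using $r=1/2$ when $j=N-1$. Dilate the two measures by $s_j$, and let $\mu_j,\mu_j'$ be their $B_j$-fold products. Finally, set

$$q_\ell=\mu_0'\otimes\dots\otimes\mu_{\ell-1}'\otimes\mu_\ell\otimes\delta_0\otimes\dots\otimes\delta_0,\qquad q=\sum_{\ell=0}^{N-1}p_\ell q_\ell,$$

where $(p_0,\dots,p_{N-1})\propto(1,e^{-B_1},\dots,e^{-B_{N-1}})$.

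**The variance is low.** On group $0$, the estimator $y/(1+s^2)$ has error at most $s^2/(1+s^2)\le2t^2$ per coordinate. The rest of $X$ takes at most $5^d$ values, has squared norm at most $Cd$, and is nonzero with probability at most $Ne^{-cd^{1/4}}$. Its entropy and second moment are therefore $o(1)$. Estimating the two parts separately and using (2) gives

$$\mathcal V_{\rm CFM}(t)\le2B_0+o(1)\le\varepsilon d\quad(0<t<1),\qquad\mathbb E\|X\|^2\le\varepsilon d.$$

If $N=1$, the output on group $0$ is $\mathcal N(0,I/(1+s_0^2))$, so $W_2^2\ge cB_0$. Assume from now on that $N\ge2$.

**An auxiliary trajectory.** Let $\tilde y_0\sim q_0*\mathcal N(0,s_0^2I)$, and run (3) using the denoiser of $q_j$ at step $j$. Groups $i\ge\max(j,1)$ of $\tilde y_j$ are pure $\mathcal N(0,s_j^2I)$ noise, since all earlier denoisers vanish on them.

We claim that for $1\le j<N$, with high probability, at noise level $s_j$ and on group $j-1$ of $\tilde y_j$,

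$$\log L_{\mu'_{j-1}}-\log L_{\mu_{j-1}}\ge c_*B_{j-1}R_{j-1}. \tag{7}$$

For $j\ge2$, the same holds with $\delta_0$ in place of $\mu_{j-1}$. The constant $c_*$ does not depend on $\eta$.

For $j=1$, the coordinates in group $0$ are independent centered Gaussians of variance

$$\frac{(1+\kappa_0s_0^2)^2}{1+s_0^2}+f^2s_1^2=s_1^2+\tau .$$

The log-likelihood ratio of the prior $\mathcal N(0,\tau I)$ against $\mu_0$ is then a sum of $B_0$ i.i.d. terms with mean $\mathrm{KL}(\mathcal N(0,s_1^2+\tau)\,\|\,\mathcal N(0,s_1^2+1))>0$. The law of large numbers gives (7).

For $j\ge2$, the blocks of group $j-1$ are independent copies of the experiment in Lemma 2(b). Since $B_{j-1}/R_{j-1}\to\infty$, with high probability at least $cB_{j-1}/(2R_{j-1})$ of them succeed. Each success contributes at least $cR_{j-1}^2$, and every other block contributes at least $-\log3$. This proves the claim.

**Component $j$ dominates at step $j$.** The posterior weights of the components at $\tilde y_j$ are proportional to $P_\ell=p_\ell L_{q_\ell}^{s_j}(\tilde y_j)$. For $j=0$, we have $\mathbb E[P_\ell/P_0]=e^{-B_\ell}$ for $\ell\ge1$, so Markov's inequality applies.

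Let $j\ge1$. By Lemma 2(a), $L_{\mu_j}\ge e^{-C_*B_j}$, with $C_*$ independent of $\eta$.

Suppose first that $\ell<j$. Each group $i\le j-2$ contributes at least $-B_i\log3$ to $\log(P_j/P_\ell)$, by Lemma 2(a) or by $\mu_0'\ge\mu_0/2$. Group $j-1$ contributes at least the right side of (7). Group $j$ and the prior weights contribute at least $-(C_*+1)B_j$. Since $B_i=o(B_{j-1}R_{j-1})$ for $i\le j-2$,

$$\log(P_j/P_\ell)\ge\big(c_*-(C_*+1)\eta-o(1)\big)B_{j-1}R_{j-1}.$$

We fix $\eta=c_*/(2C_*+2)$.

Suppose next that $\ell>j$. The two components agree on groups below $j$. The other groups are pure noise, so the likelihood ratio of $q_\ell$ on them has mean one and is at most $e^{B_\ell/4}$ with high probability. Since $B_j=o(B_\ell)$,

$$P_\ell/P_j\le e^{-B_\ell+B_j+B_\ell/4+C_*B_j}\le e^{-B_\ell/2}.$$

Hence, with high probability, at every step $j$ the components other than $q_j$ have total posterior weight at most $e^{-cd^{1/4}}$.

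**Transfer to the sampler.** Each of $q,q_0,\dots,q_{N-1}$ is a finite mixture of possibly degenerate Gaussians, with covariances at most $I$ and means of norm at most $C\sqrt d$. Their posterior second moments are thus at most $C(d+\|y\|^2)$. This has two consequences. With high probability, all $\|\tilde y_j\|\le C\sqrt d$. Also, $m_q^{s_j}$ is $Cd^2$-Lipschitz on the ball of radius $d$.

The preceding paragraph and the bound on posterior weights give

$$\|m_q^{s_j}(\tilde y_j)-m_{q_j}^{s_j}(\tilde y_j)\|\le C\sqrt d\,e^{-cd^{1/4}}.$$

Couple the two trajectories so that $y_0=\tilde y_0$ with probability at least $p_0=1-o(1)$, and use the same $g_j$. By induction, with high probability their iterates and outputs differ by at most $d^{C}e^{-cd^{1/4}}=o(1)$.

Apply Lemma 2(b) to the blocks of group $N-1$. With high probability, the auxiliary output has squared norm at least $cB_{N-1}R_{N-1}$, and hence so does $\widehat X$. Finally,

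$$W_2(\operatorname{Law}(\widehat X),q)\ge(\mathbb E\|\widehat X\|^2)^{1/2}-(\mathbb E\|X\|^2)^{1/2}. \tag{8}$$

The theorem follows from (6), because $\varepsilon=o(\varepsilon^{(3/4)^{N-1}})$. ∎

### A.3 PROOF OF THE UPPER BOUNDS (THEOREM 2)

We use the entropy inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$. For $b>0$, define the random function

$$F(w,b)=\log\int\exp\Big(w\cdot(x-X)-\frac b2\|x-X\|^2\Big)q(dx).$$

It is smooth and jointly convex, with $\nabla_wF(w,b)=m_q^{1/\sqrt b}(X+w/b)-X$. It is at most $\|w\|^2/(2b)$ and, by Jensen's inequality, at least the $q$-average of the exponent. So $F(W,b)$ is integrable for every square-integrable $W$. If $W\sim\mathcal N(0,bI)$ is independent of $X$, then

$$\mathbb EF(W,b)=-I(X;X+W/b). \tag{9}$$

**Lemma 3.** *Let $0<a\le1/2$ and $b_*=1-a$. Let $U\sim\mathcal N(0,b_*I)$ be independent of $X$, let $\Delta$ be any square-integrable random vector, and let $G$ be a standard Gaussian independent of $(X,U,\Delta)$. Suppose that $k>0$ and $k\ge\operatorname{mmse}(b_*^{-1/2})+\mathbb E\|\Delta\|^2$. Put*

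$$\Psi_\Delta(\alpha,b)=\mathbb E\big[F(U+\Delta+\alpha G,b)-F(U,b_*)\big].$$

*(a) For $\alpha>0$, $b>b_*$ and $\chi=\alpha^2/(b-b_*)$,*

$$\Psi_\Delta(\alpha,b)\le\frac k{2(b-b_*)}+\frac d2(\chi-1-\log\chi).$$

*(b) For $1\le b\le2$, we have $\Psi_\Delta(\sqrt{b-b_*},b)\ge-2k$.*

*(c) With $C$ depending only on $a$,*

$$\mathbb E\|m_q^1(X+U+\Delta+\sqrt a\,G)-X\|^2\le C(k+k^{3/4}d^{1/4}).$$

*Proof.* (a) Condition on $(X,U,\Delta)$. By Fubini's theorem, $e^{F(U+w,b)-F(U,b_*)}$ has mean one when $w\sim\mathcal N(0,(b-b_*)I)$. Apply the entropy inequality with $P=\mathcal N(\Delta,\alpha^2I)$, and average.

(b) Let $W=U+\sqrt{b-b_*}\,G$. Convexity gives $F(W+\Delta,b)\ge F(W,b)+\Delta\cdot\nabla_wF(W,b)$. The last term has mean at least $-k/2$, because $\mathbb E\|\nabla_wF(W,b)\|^2=\operatorname{mmse}(b^{-1/2})$. By (1) and (9), $\mathbb E[F(W,b)-F(U,b_*)]\ge-(b-b_*)k/2\ge-k$.

(c) Write $\Psi=\Psi_\Delta$. Let $D$ be the left side, and let $S\ge D$ be the expectation of $\int\|x-X\|^2\pi(dx)$, where $\pi$ is the posterior at the same point. A finite expectation of smooth convex functions can be differentiated under the expectation, by monotonicity of difference quotients. Hence $\partial_b\Psi(\sqrt a,1)=-S/2$, and $S$ is finite. Since $\mathbb E\operatorname{tr}\nabla_w^2F=S-D$, Gaussian integration by parts in $G$ gives $\partial_\alpha\Psi(\sqrt a,1)=\sqrt a\,(S-D)$.

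Let $0<h\le a/2$. By convexity, (a) and (b),

$$hS/2\le\Psi(\sqrt a,1-h)-\Psi(\sqrt a,1)\le C(k+dh^2).$$

Taking $h=\min(a/2,\sqrt{k/d})$ gives $S\le C(k+\sqrt{kd})$.

Now move both arguments, taking $\alpha=\sqrt{a-h}$ so that $\chi=1$. We have

$$(\sqrt a-\alpha)\sqrt a=\frac h2+\frac{(\sqrt a-\alpha)^2}2\le\frac h2+\frac{h^2}{2a}.$$

Convexity, (a) and (b) therefore give

$$Ck\ge\Psi(\alpha,1-h)-\Psi(\sqrt a,1)\ge\frac{hS}2-(\sqrt a-\alpha)\sqrt a\,(S-D)\ge\frac{hD}2-\frac{h^2S}{2a}.$$

Taking $h=\min(a/2,\sqrt{k/S})$ gives $D\le C(k+\sqrt{kS})$. Substituting the bound on $S$ proves (c). ∎

**Proof of Theorem 2(a).** Put $Z_0=Z$ and $Z_{j+1}=\rho Z_j+fg_j$. Each $Z_j$ is standard Gaussian and independent of $X$. The differences $E_j=z_j-Z_j$ satisfy

$$E_0=\frac{X-m_0}{s_0},\qquad E_{j+1}=\rho E_j+\frac{m_j-m_{j+1}}{s_{j+1}}.$$

With $D_i=\mathbb E\|m_i-X\|^2$, it follows that

$$\mathbb E\|E_j\|^2\le C\sum_{i\le j}D_i. \tag{10}$$

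Fix $j\le N-2$ and rescale space so that $s_{j+1}=1$. Choose $a=\min(1/2,\ f^2,\ 1-s_0^{-2})$, so that $b_*^{-1/2}\le s_0$. Write $fg_j=\sqrt{f^2-a}\,G'+\sqrt a\,G$ with independent standard Gaussians. Then

$$y_{j+1}=X+U+\Delta+\sqrt a\,G,\qquad U=\rho Z_j+\sqrt{f^2-a}\,G',\qquad\Delta=\rho E_j+m_j-X.$$

Since $D_0=\operatorname{mmse}(s_0)\le\varepsilon d$, Lemma 3 applies with $k=C(\varepsilon d+\sum_{i\le j}D_i)$. Part (c) and induction give $D_j\le Cd\,\varepsilon^{(3/4)^j}$. ∎

**Proof of Theorem 2(b).** Let $\pi_j$ be the posterior at $y_j$, and define

$$a_j=\int\|x-m_j\|^2\pi_j(dx),\qquad e_j=\int\frac{\|y_j-x\|^2}{s_j^2}\pi_j(dx)\ge\|z_j\|^2 .$$

Let $\hat p_j$ and $p_j$ be the densities of $y_j$ and $X+s_jZ$, and put $K_j=\mathrm{KL}(\hat p_j\|p_j)$. Fix $j\le N-2$ and abbreviate $s=s_j$, $s'=s_{j+1}$, $r=s'/s$, $\alpha=1/s'-1/s$ and $\gamma=1/s'^2-1/s^2$. Then $\pi_{j+1}\propto e^{-\psi}\pi_j$, where

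$$\psi(x)=-\alpha z_j\cdot(x-m_j)+\tfrac\gamma2\|x-m_j\|^2,\qquad\int\psi\,d\pi_j=\tfrac\gamma2a_j .$$

By Jensen's inequality,

$$p_{j+1}(y_{j+1})=r^{-d}p_j(y_j)\int e^{-\psi}d\pi_j\ge r^{-d}p_j(y_j)e^{-\gamma a_j/2}.$$

The update $y\mapsto ry+(1-r)m_q^s(y)$ is the gradient of a smooth $r$-strongly convex function. It is thus a diffeomorphism with Jacobian determinant at least $r^d$, so $\hat p_{j+1}(y_{j+1})\le r^{-d}\hat p_j(y_j)$. Therefore

$$K_{j+1}\le K_j+\tfrac\gamma2\,\mathbb Ea_j. \tag{11}$$

Let $Q=\int\|x-m_j\|^2d\pi_{j+1}=a_{j+1}+\|m_{j+1}-m_j\|^2$. Tilting by $e^{-\psi}$ cannot increase the mean of $\psi$, so

$$\tfrac\gamma2Q-\alpha z_j\cdot(m_{j+1}-m_j)\le\tfrac\gamma2a_j .$$

Also $e_{j+1}=\|z_j\|^2-2z_j\cdot(m_{j+1}-m_j)/s'+Q/s'^2$. Eliminating the inner product gives

$$Q\le(1+1/r)\,a_j+ss'(e_j-e_{j+1}). \tag{12}$$

Under the true marginal $p_i$, the function $e_i$ is a conditional expectation of $\|Z\|^2$. Hence $\log\mathbb E_{p_i}e^{\lambda(e_i-d)}\le2d\lambda^2$ for $|\lambda|\le1/4$. Along the sampler, the entropy inequality then yields

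$$|\mathbb Ee_i-d|\le C\big(K_i+\sqrt{dK_i}\big). \tag{13}$$

We start from $K_0=0$ and $\mathbb Ea_0\le\varepsilon d$. If $\mathbb Ea_i\le Cd\varepsilon^{2^{-i}}$ for all $i\le j$, then (11) bounds $K_j$ and $K_{j+1}$ by $Cd\varepsilon^{2^{-j}}$. By (12) and (13), $\mathbb EQ\le Cd\varepsilon^{2^{-j-1}}$. This closes the induction and bounds each increment $m_{j+1}-m_j$. Adding the increments to $m_0-X$ finishes the proof. ∎

### A.4 PROOF OF THE DETERMINISTIC SEPARATION (THEOREM 3)

Work first in one block, rescaled so that $s_0=1$ and $s_1=r$. With the codebook of Appendix A.1, set

$$\eta=\frac{\log R}R,\qquad\nu\propto\delta_0+\eta\,\mathcal U_1+\eta\,\mathcal U_r,\qquad\tilde w_l=M^{-1}e^{rz\cdot u_l-r^2R^2/2}.$$

The event $X=0$ has probability at least $1/2$, and on it $y_0=z$.

Condition on $(z,u_i)\in A_i(K/R,1)$, for a large constant $K$. We claim that with probability at least $1/2$,

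$$\sum_{l\ne i}(w_l+\tilde w_l)\le30,\qquad\max_{l\ne l'}|u_l\cdot u_{l'}|\le2R,\qquad\max_{l\ne i}w_l\le\frac K{2R}. \tag{14}$$

The first condition fails with probability at most $2e/30$, by (5). The second fails with probability at most $2M^2e^{-2R^2}$, by Hoeffding's inequality.

For the third, we use the comparison of Pinelis (1994): for independent uniform signs $\sigma_l$ and a unit vector $v$, one has $\mathbb P(\sum_l v_l\sigma_l\ge x)\le C\,\mathbb P(\mathcal N(0,1)\ge x)$, with $C$ absolute. Given $z$, the variance of $z\cdot u_l$ is at most $R^2+2$. With $h=\log(MK/(2R))-R^2/2$, the failure probability is therefore at most

$$\frac{CM}R\exp\Big(-\frac{(R^2+h)^2}{2(R^2+2)}\Big)\le\frac{CM}Re^{-R^2/2-h}\le\frac CK .$$

This proves the claim. The resulting events are disjoint in $i$, so by Lemma 1 their union has probability at least $c/K$.

On such an event, $z\cdot u_l\le z\cdot u_i=R^2+O(\log R)$ for all $l$, so every $\tilde w_l\le e^{-cR^2}$. The first posterior mean is $m_0=\eta'\sum_l(w_l+r\tilde w_l)u_l$, where $\eta'=\eta/(1+O(\eta))$. By (14),

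$$m_0\cdot u_l=\eta'\big(w_lR^2+O(R)\big),$$

with an implied constant independent of $K$ for large $R$. For large $K$, both $m_0\cdot u_i$ and $m_0\cdot(u_i-u_l)$, $l\ne i$, are therefore at least $(K/4)\log R$.

At $y_1=rz+(1-r)m_0$, the unnormalized posterior weights are:

- $1$ for the origin;
- $\eta w_l\exp\big(\frac{1-r}r\,m_0\cdot u_l\big)$ for $ru_l$;
- at most $\eta w_l\exp\big(-\frac12(1/r-1)^2R^2+O(\log R)\big)$ for $u_l$.

For a sufficiently large fixed $K$, the atom $ru_i$ has posterior probability $1-o(1)$, and so $\|\widehat X\|\ge rR/2$. Averaging over codebooks gives one for which $\mathbb E\|\widehat X\|^2\ge cR^2$.

The entropy and second moment of $\nu$ are both $O(\eta R^2)=O(R\log R)$. Let $q$ be the product of $\lfloor d/R^4\rfloor$ copies of $\nu$, dilated by the original $s_0$ and padded with zeros. The sampler acts independently on the blocks. If $R^4\le d$, then (2) and (8) give

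$$\sup_t\mathcal V_{\rm CFM}(t)\le\frac{Cd\log R}{R^3},\qquad W_2^2\ge\frac{cd}{R^2}.$$

Take $R=\lceil C'(\varepsilon^{-1}\log(1/\varepsilon))^{1/3}\rceil$ with $C'$ large. For small $\varepsilon$ we have $R^4\le\varepsilon^{-2}\le d$, which proves the theorem. ∎

### A.5 PROOF OF THE BOUND FOR JITTERED SCHEDULES (THEOREM 4)

Fix $j\le N-2$ and condition on $b_1,\dots,b_j$. Define $Z_i,E_i,D_i$ as in the proof of Theorem 2(a), using the jittered coefficients. Inequality (10) holds uniformly in the jitter. Rescale so that the nominal level $s_{j+1}$ is $1$, and choose $a$ and $U$ as in that proof.

Put $e=m_j-X$. When $b_{j+1}=b$, the update gives

$$b\,(y_{j+1}-X)=be+\rho E_j+\rho Z_j+\sqrt{b-\rho^2}\,g_j .$$

Jointly with $X$, this has the law of $W_b=U+\Delta_b+\sqrt{b-b_*}\,G$, where $\Delta_b=\rho E_j+be$. The next denoising error is therefore $D(b)=\mathbb E\|\nabla_wF(W_b,b)\|^2$.

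Let $\varphi(b)=\Psi_{\Delta_b}(\sqrt{b-b_*},b)$. With $k=C(\varepsilon d+\sum_{i\le j}D_i)$, Lemma 3(a) gives $\varphi(1)\le Ck$, and Lemma 3(b) gives $\varphi(1+\delta)\ge-2k$.

The function $(\lambda,\alpha,b)\mapsto\mathbb EF(U+\rho E_j+\lambda e+\alpha G,b)$ is finite, with a smooth convex integrand. We may thus differentiate it as in Lemma 3(c). In the chain rule for $\varphi$, the derivative in $\alpha$ contributes $(S-D)/2$ and the derivative in $b$ contributes $-S/2$. Hence

$$\varphi'(b)=\mathbb E\big[e\cdot\nabla_wF(W_b,b)\big]-\tfrac12D(b)\le D_j-\tfrac14D(b).$$

Integrating gives $\delta^{-1}\int_1^{1+\delta}D(b)\,db\le Ck/\delta$. This bound is linear in $D_0,\dots,D_j$, so it can be averaged over $b_1,\dots,b_j$. Induction from $D_0\le\varepsilon d$ completes the proof. ∎
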